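# An iterative method of nearly optimal complexity for variational inequalities with a gradient constraint in convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a uniformly monotone nonlinear diffusion-convection operator and the constraint $|\nabla u|\le1$ in a convex polygon ($d=2$) or polyhedron ($d=3$). The diffusion coefficient and the nonlinearities are Lipschitz continuous. For $d=2$ the load belongs to $L_4$. For $d=3$ it is bounded, and the diffusion law satisfies a Cordes condition. We construct a randomized iterative method that approximates the exact solution with root mean square $H^1$-error $\varepsilon$ in $O(\varepsilon^{-d}\ln^{d^2+3}(1/\varepsilon))$ operations. The power $\varepsilon^{-d}$ cannot be improved, even when the constraint is inactive. The method solves no linear or nonlinear systems. It enforces the constraint approximately, through inequalities $v(x)-v(y)\le|x-y|$ at random pairs of points whose directions are learned from the current iterate.

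## 1. Variational inequality with a gradient constraint

We seek $u\in K$ such that

$$\langle Pu,v-u\rangle\ge\int_\Omega f(v-u)\,dx\quad\forall v\in K=\{v\in V:\ |\nabla v|\le1\text{ a.e.}\},\tag{1}$$

$$\langle Pu,v\rangle=\int_\Omega a(x)g_1(\nabla u)\cdot\nabla v\,dx+\int_\Omega b(x)g_2(u,\nabla u)v\,dx .$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a convex polygon or polyhedron, scaled so that $\operatorname{diam}\Omega\le1$. We write $\|\cdot\|_r$ for the norm of $L_r(\Omega)$, and put $V=H_0^1(\Omega)$, $\|v\|_V=\|\nabla v\|_2$ and $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$.

The following assumptions hold throughout.

**(A1)** The functions $a,g_1,g_2$ are Lipschitz continuous, $a\ge a_0>0$, $b\in L_\infty(\Omega)$, and for some $\sigma_0,\sigma>0$

$$(g_1(s)-g_1(t))\cdot(s-t)\ge\sigma_0|s-t|^2,\qquad\langle Pv-Pw,v-w\rangle\ge\sigma\|v-w\|_V^2 .$$

**(A2)** $f\in L_p(\Omega)$, where $p=4$ if $d=2$ and $p=\infty$ if $d=3$.

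**(A3)** The symmetric part $S$ of the Jacobian of $g_1$ satisfies a.e. the Cordes condition $\operatorname{tr}S\ge\sqrt{d-1+\varkappa}\,|S|$, where $\varkappa\in(0,1)$ and $|S|$ is the Frobenius norm.

For $d=2$, (A3) follows from (A1). For $d=3$ it follows from (A1) if, for example, $g_1(t)=\gamma(|t|)t$ with non-increasing $\gamma$. The operator $P:V\to V^*$ has a Lipschitz constant $L_P$, and (1) has a unique solution. We do not require $P$ to be potential.

The letter $C$ denotes constants that depend only on $\Omega$, $a$, $b$, $g_1$, $g_2$, a bound for $\|f\|_p$, and the coarsest mesh and step $\tau$ introduced below.

Easily implemented convergent methods for finite element approximations of (1) were constructed in [Lapin] and [Laitinen, Lapin and Lapin, 2012, 2015], under weaker assumptions. We ask how much work is needed to reach a given accuracy. Under (A1)–(A3), Theorems 3 and 4 show that for randomized algorithms the answer is $\varepsilon^{-d}$ up to logarithmic factors, as it is for the Poisson equation. Nothing is assumed about the free boundary, strict complementarity or the sign of $f$.

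We first record the regularity of $u$ and of the multiplier $\mu=f-Pu$. The proof adapts the argument of [Brezis and Stampacchia, 1968].

**Lemma 1** *We have $\|\mu\|_p+\|u\|_{H^2(\Omega)}\le C$.*

*Proof.* Put $Av=-\operatorname{div}g_1(\nabla v)$ and $F=f-bg_2(u,\nabla u)$. Then $\|F\|_p\le C$, because $u\in K$. Fix $\delta>0$ and a finite $r\in[2,p]$, and let $\beta$ be the inverse of $t\mapsto|t|^{r-2}t$. The uniformly monotone equation

$$Av+\beta((v-u)/\delta)=0$$

has a solution $v\in V$. We claim that $v\in K$.

Let $l$ be the distance to the hyperplane containing a face of $\Omega$. It is affine in $\Omega$ and $l\ge|u|$. Testing with $(v-l)_+$ and $(-v-l)_+$ gives $|v|\le l$. Hence $|v|\le\varrho$.

Extend $u$ and $v$ by zero. For $\xi\in\mathbb R^d$ put $\chi(x)=(v(x+\xi)-v(x)-|\xi|)_+$. Since $|v|\le\varrho$, both $\chi(\cdot-\xi)$ and $\chi$ belong to $V$. Test the equation with these two functions and subtract. The terms with $g_1$ give a non-negative integral. Where $\chi>0$ we have $(v-u)(x+\xi)>(v-u)(x)$, so the terms with $\beta$ give a positive integrand there. Thus $\chi=0$, and $v\in K$.

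Now use (1) and the identity $v-u=-\delta|Av|^{r-2}Av$:

$$a_0\sigma_0\|v-u\|_V^2\le\int_\Omega\big(aAv-\nabla a\cdot g_1(\nabla v)-F\big)(v-u)\,dx\le\delta\|Av\|_r^{r-1}\big(C-a_0\|Av\|_r\big).$$

Here $C$ is independent of $r$ and $\delta$. So $\|Av\|_r\le C/a_0$, and $v\to u$ in $V$ as $\delta\to0$. It follows that $\|Au\|_r\le C/a_0$ for every such $r$, and hence for $r=p$. This bounds $\mu=F-aAu+\nabla a\cdot g_1(\nabla u)$.

For the second derivatives we use the Cordes–Talenti theorem [Smears and Süli, 2013, Theorem 3]. It states that, in a bounded convex domain, the equation $-S(x):D^2v=\varphi$ with a bounded, symmetric, uniformly positive definite matrix satisfying the Cordes condition has a unique solution in $H^2\cap V$. Moreover $\|v\|_{H^2}\le C\|\varphi\|_2$, where the constant depends on $S$ only through these bounds.

Mollification of $g_1$ at scale $\delta$ gives a function $g^\delta$ whose Jacobian has the same bounds and satisfies (A3), since all these conditions are convex. For $w\in V$ solve $-Dg^\delta(\nabla w):D^2v=Au$. The map $w\mapsto v$ takes values in a fixed ball of $H^2\cap V$. It is continuous in $V$ by compactness and uniqueness. Schauder's theorem gives functions $v^\delta$, bounded in $H^2$, with $-\operatorname{div}g^\delta(\nabla v^\delta)=Au$. Since $|g^\delta-g_1|\le C\delta$, monotonicity yields $v^\delta\to u$ in $V$. Hence $\|u\|_{H^2}\le C$. ∎

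## 2. Finite element spaces and random constraints

Let $T_0,\dots,T_J$ be nested, conforming, shape regular and quasi-uniform simplicial meshes of $\Omega$, obtained by repeatedly dividing each element into $2^d$ parts. We use the following notation:

- $h\asymp2^{-J}$ is the largest element diameter in $T_J$, with $h\le1/4$, and $\Lambda=\ln(1/h)$;
- $V_h\subset V$ is the space of continuous piecewise linear functions on $T_J$;
- $\varphi_{li}$ are the hat functions of the interior nodes of $T_l$;
- $u_I\in V_h$ is the nodal interpolant of $u$.

By Lemma 1,

$$\|u-u_I\|_2+h\|u-u_I\|_V\le Ch^2.\tag{2}$$

A subscript $e$ denotes the mean value over the element $e$. For $z\in V_h$ define the residual $F_h(z)\in V_h^*$ by

$$\langle F_h(z),v\rangle=\sum_{e\in T_J}|e|\Big(a_e\,g_1((\nabla z)_e)\cdot(\nabla v)_e+\big(b_e\,g_2(z_e,(\nabla z)_e)-f_e\big)v_e\Big).$$

The diffusion term is integrated exactly. In the other terms $z$ and $v$ have been replaced by their means. The Poincaré inequality on the elements therefore gives

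$$|\langle F_h(z)-(Pz-f),v\rangle|\le Ch(1+\|z\|_V)\|v\|_V .\tag{3}$$

**The multilevel operator.** Let $B:V_h^*\to V_h$ be the preconditioner of [Bramble, Pasciak and Xu, 1990]:

$$B\psi=\sum_{l=0}^J2^{l(d-2)}\sum_i\langle\psi,\varphi_{li}\rangle\varphi_{li}.$$

We equip $V_h$ with the scalar product $(v,w)=\langle B^{-1}v,w\rangle$ and its norm $\|\cdot\|$. It is known [Bornemann and Yserentant, 1993] that

$$c_1\|v\|_V^2\le\|v\|^2\le c_2\|v\|_V^2\quad\forall v\in V_h,\tag{4}$$

with $c_1,c_2>0$ independent of $J$.

Let $\delta_x$ denote evaluation at $x$. The hat functions of one level are non-negative and their sum is at most one. Thus, for $\psi=\pm\delta_x$ and $\psi=\delta_x-\delta_y$,

$$\|B\psi\|^2=\langle\psi,B\psi\rangle\le G:=2\sum_{l=0}^J2^{l(d-2)}.\tag{5}$$

Note that $G\le C\Lambda$ for $d=2$ and $G\le C/h$ for $d=3$.

**Construction of the random constraints.** Every $v\in K$ satisfies $\pm v(x)\le\varrho(x)$ and $v(x)-v(y)\le|x-y|$. We sample these linear inequalities with a distribution that depends on a given $z\in V_h$.

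On each element put $\zeta=\nabla z/|\nabla z|$, taking a fixed unit vector where $\nabla z=0$. On element boundaries use the value from one adjacent element. For $\nu$ in the unit sphere $\mathbb S$ put

$$\kappa(x,\nu)=\max\{h,|\nu-\zeta(x)|\},\qquad Z=\int_{\mathbb S}\kappa(x,\nu)^{1-d}\,d\nu\le C\Lambda .$$

The number $Z$ is independent of $x$ and $z$. A random constraint $\langle\psi,v\rangle\le\eta$, with a weight $\omega\in[0,1]$, is drawn as follows.

1) Draw $x$ uniformly from $\Omega$.

2) With probability $1/4$ for each sign, take $\psi=\pm\delta_x$, $\eta=\varrho(x)$ and $\omega=1$.

3) Otherwise draw independently a length $\ell\in(h,1)$ with density $1/(\Lambda\ell)$ and a direction $\nu$ with density $\kappa(x,\nu)^{1-d}/Z$. Put $y=x-\ell\nu$. If $y\notin\Omega$, take $\psi=0$ and $\eta=\omega=0$. If $y\in\Omega$, take

$$\psi=\delta_x-\delta_y,\qquad\eta=\ell,\qquad\omega=\min\Big\{1,\frac{\kappa(x,\nu)}{\kappa(y,\nu)}\Big\}^{d-1}.$$

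Denote the violation by $r(v)=(\langle\psi,v\rangle-\eta)_+$, and put $R_z(v)=\mathbb E[\omega\,r(v)^2]$. Explicitly,

$$R_z(v)=\frac{\|(|v|-\varrho)_+\|_2^2}{4|\Omega|}+\frac1{2|\Omega|Z\Lambda}\int_h^1\!\int_\Omega\!\int_{\mathbb S}\frac{\mathbf 1_{y\in\Omega}\,(v(x)-v(y)-\ell)_+^2}{\max\{\kappa(x,\nu),\kappa(y,\nu)\}^{d-1}}\,d\nu\,dx\,\frac{d\ell}\ell .\tag{6}$$

The role of $\omega$ is to make the denominator in (6) symmetric in $x$ and $y$.

## 3. Iterative solution method

Fix a step $\tau$ independent of $h$, and a number $N$ of inner steps:

$$0<\tau<\frac{2\sigma c_1^2}{c_2L_P^2},\qquad N=\big\lceil Gh^{-2}\Lambda^{2d-2}\big\rceil.\tag{7}$$

Given $u^k\in V_h$, draw independent constraints $(\psi_j,\eta_j,\omega_j)$, $j=1,\dots,N$, with $z=u^k$, and compute

$$\begin{gathered}
\tilde u=u^k-\tau BF_h(u^k),\qquad v^0=u^k,\\
v^{j-1/2}=\Big(1-\frac1N\Big)v^{j-1}+\frac1N\tilde u,\qquad v^j=v^{j-1/2}-\frac{\omega_j\,r_j(v^{j-1/2})}G\,B\psi_j,\\
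u^{k+1}=v^N.
\end{gathered}\tag{8}$$

The initial guess $u^0\in V_h$ is arbitrary.

**Implementation of the method.** We assign unit cost to an arithmetic operation, a comparison, an elementary function, an evaluation of $g_1$ or $g_2$, a uniform random number, and the retrieval of $a_e$, $b_e$ or $f_e$.

1) Computing $\tilde u$ and $\zeta$ costs $O(h^{-d})$.

2) Drawing a constraint costs $O(1)$. Indeed, the distribution functions of $\ell$ and of the angle between $\nu$ and $\zeta(x)$ have elementary inverses.

3) With $s=1-1/N$, write $v^j=\tilde u+s^jW^j$. Then $W^0=u^k-\tilde u$ and

$$v^{j-1/2}=\tilde u+s^jW^{j-1},\qquad W^j=W^{j-1}-s^{-j}G^{-1}\omega_j\,r_j(v^{j-1/2})B\psi_j .$$

Store $W^j$ as a linear combination of the hat functions of all levels. At any point at most $(d+1)(J+1)$ of them are nonzero, and they are found by descending the refinement tree. Hence evaluating the violation and updating $W^j$ cost $O(\Lambda)$.

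4) Converting $v^N$ to nodal values costs $O(h^{-d})$.

One iteration therefore takes $O(h^{-d}+N\Lambda)=O(h^{-d}\Lambda^{d+2})$ operations and $O(h^{-d})$ storage.

**Other iterative methods.** Augmented Lagrangian methods [Fortin and Glowinski, 1983] and the Uzawa-type methods of [Lapin] alternate an elliptic solve with small problems on the elements. The convergence theorems of [Lapin] do not bound the number of iterations. For potential operators with gradient multipliers bounded in $L_2$, acceleration [Chambolle and Pock, 2011] guarantees an error $O(1/k)$ after $k$ such iterations. Even with a first order discretization, this gives a work bound of order $\varepsilon^{-d-1}$.

Error estimates for a Crouzeix–Raviart discretization, together with a convergent dual solver, are given in [Antil, Bartels, Kaltenbach and Khandelwal, 2024]. A locally superlinear Newton method is studied in [Bartels and Kaltenbach, 2026]. Preconditioners for the proximal Galerkin method are developed in [Papadopoulos and Brubeck, 2026], where its convergence for gradient constraints is listed as open.

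Nearly optimal multilevel methods are known for obstacle problems [Tai, 2003]. Problem (1) reduces to an obstacle problem for the Laplacian with a constant load [Brezis and Sibony, 1971], but not in general. The multigrid barrier method of [Loisel, 2023] has a nearly linear bound for convex minimization, provided that the central path satisfies smoothness and reverse Hölder hypotheses and that the Newton systems are solved in nearly linear time. We know of no earlier nearly linear bound for (1) with general loads under assumptions on the data alone.

Several ingredients of (8) are known. Averaging with a fixed element $\tilde u$ is due to [Halpern, 1967]. Random constraint steps are analysed in [Nedić, 2011] and [Chakraborty and Nedić, 2024], and by means of a multiplier in [Fercoq, Alacaoglu, Necoara and Cevher, 2019]. Penalties on sampled violations of a Lipschitz condition appear in [Petzka, Fischer and Lukovnikov, 2018]. The new ingredients are the distribution in (6) and Lemmas 3 and 4. They show that this distribution represents the gradient constraint to first order with only logarithmic losses.

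## 4. Representation of the multiplier and consistency of the constraints

By (1), $u$ maximizes $\int_\Omega\mu v\,dx$ over $v\in K$. Thus $u$ is a Kantorovich potential, and $\mu$ is carried by segments on which $u$ has unit slope.

For $s>0$ let $E_s$ be the set of points $x$ for which there is a unit vector $n$ with

$$x\pm sn\in\overline\Omega,\qquad u(x+sn)-u(x-sn)=2s .$$

These sets decrease as $s$ increases. For $t\ne0$ let $D_t$ be the set of points $x\in\Omega$ at which $u$ is differentiable and for which $x'=x-t\nabla u(x)$ satisfies $x'\in E_{|t|}$ and $\nabla u(x')=\nabla u(x)$.

The Lipschitz estimate in the next lemma is classical in transport theory; compare [Caffarelli, Feldman and McCann, 2002].

**Lemma 2** *If $x\in E_s$, then $\varrho(x)\ge s$, and $u$ is differentiable at $x$ with $\nabla u(x)=n$. On $E_s$ the gradient has Lipschitz constant at most $1/s$. For every Borel function $\varphi\ge0$,*

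$$\int_{D_t}\varphi(x-t\nabla u(x))\,dx\le2^d\int_\Omega\varphi\,dx.\tag{9}$$

*Proof.* Since $\varrho$ is concave and $|u|\le\varrho$, we have $2\varrho(x)\ge|u(x+sn)|+|u(x-sn)|\ge2s$. Next, $u(x\pm sn)=u(x)\pm s$, so

$$u(x)+s-|y-x-sn|\le u(y)\le u(x)-s+|y-x+sn| .$$

At $y=x$ both bounds have value $u(x)$ and gradient $n$. This proves differentiability.

Take $x_1,x_2\in E_s$ with directions $n_1,n_2$, and put $\xi=x_1-x_2$. Compare the upper end of each segment with the lower end of the other:

$$4s\le|s(n_1+n_2)+\xi|+|s(n_1+n_2)-\xi| .$$

Hence $4s^2\le s^2|n_1+n_2|^2+|\xi|^2$, which is the inequality $s|n_1-n_2|\le|\xi|$.

Finally, $x\in D_t$ is recovered from $x'$ by the map $x'\mapsto x'+t\nabla u(x')$. This map is 2-Lipschitz on $E_{|t|}$, so it enlarges measure by at most $2^d$. This gives (9) for indicator functions, and thus in general. ∎

An optimal transport plan may assign just one length to each point, and random sampling would rarely come near that length. The next lemma redistributes the plan over all lengths while preserving its integrability. Related $L_p$ bounds for transport densities are proved in [Santambrogio, 2009].

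**Lemma 3** *There are functions $0\le m^\pm\le\mu^\pm$, with $u=\pm\varrho$ a.e. on $\{m^\pm>0\}$, and a jointly measurable function $m_\ell(x)\ge0$ with the following properties. For a.e. $\ell\in(0,1)$, the function $m_\ell$ vanishes a.e. outside $D_\ell$ and $\|m_\ell\|_p\le72\cdot2^d\|\mu\|_p$. For every Lipschitz function $w$,*

$$\int_\Omega\mu w\,dx=\int_\Omega(m^+-m^-)w\,dx+\int_0^1\!\int_{D_\ell} m_\ell(x)\big(w(x)-w(x-\ell\nabla u(x))\big)\,dx\,\frac{d\ell}\ell .\tag{10}$$

*Proof. Step 1: a transport plan.* Collapse $\partial\Omega$ to a point $*$, with $\varrho(*)=0$. The resulting space is compact in the metric

$$c(X,Y)=\min\{|X-Y|,\varrho(X)+\varrho(Y)\},\qquad c(X,*)=\varrho(X).$$

Its 1-Lipschitz functions vanishing at $*$ are exactly the elements of $K$. Add masses at $*$ to $\mu^+dx$ and $\mu^-dx$ to make their total masses equal.

By the Kantorovich–Rubinstein theorem [Villani, 2003, Theorems 1.3 and 1.14], there is a non-negative measure $\hat\pi$ with these two marginals such that

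$$\int c\,d\hat\pi=\max_{v\in K}\int_\Omega\mu v\,dx=\int_\Omega\mu u\,dx .$$

Hence $u(X)-u(Y)=c(X,Y)$ for $\hat\pi$-a.e. pair.

Let $\pi$ be the restriction of $\hat\pi$ to the pairs in $\Omega\times\Omega$ with $|X-Y|<\varrho(X)+\varrho(Y)$. Almost every remaining pair satisfies $u(X)=\varrho(X)$ and $u(Y)=-\varrho(Y)$. Let $m^+$ and $m^-$ be the densities in $\Omega$ of the marginals of $\hat\pi-\pi$. Then

$$\int_\Omega\mu w\,dx=\int_\Omega(m^+-m^-)w\,dx+\int(w(X)-w(Y))\,d\pi .\tag{11}$$

*Step 2: decomposition of one segment.* The measures $\mu^\pm dx$ are mutually singular, so $L=|X-Y|>0$ for $\pi$-a.e. pair. Put

$$n=(X-Y)/L,\qquad x_t=X-tn,\qquad\lambda(t)=\min\{t,L-t\}.$$

For $0<t<L$ we have $x_t\in E_{\lambda(t)}$ and $\nabla u(x_t)=n$. The marginals of $\pi$ are absolutely continuous, so $u$ is also differentiable at $X$ and $Y$ for $\pi$-a.e. pair. Its gradient there is again $n$.

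Let $\theta(t)=\log_2\frac t{L-t}$. For $t,s\in(0,L)$ with $0<\theta(s)-\theta(t)<1$ put $Q(t,s)=2\theta'(t)\theta'(s)$, and put $Q=0$ elsewhere. In the variables $\theta(t),\theta(s)$ one sees that

$$\iint_{t<t_0<s}Q(t,s)\,dt\,ds=1\quad\text{for every }t_0\in(0,L).$$

Writing differences of $w$ as integrals of its derivative along the segment, we obtain

$$w(X)-w(Y)=\iint Q(t,s)\big(w(x_t)-w(x_s)\big)\,dt\,ds .\tag{12}$$

Suppose $Q(t,s)>0$ and put $\ell=s-t$. Both $s/t$ and $(L-t)/(L-s)$ lie in $(1,2)$. Hence

$$\ell<\min\{t,L-s\}=\min\{\lambda(t),\lambda(s)\},\qquad\lambda(s)>\lambda(t)/2 .$$

Since $\theta'\le3/\lambda$, it follows that

$$x_t\in D_\ell,\qquad\lambda(t)>\ell,\qquad Q(t,s)\le36\,\lambda(t)^{-2}.\tag{13}$$

*Step 3: the density bound.* Define a measure $m_\ell$ by

$$\int\varphi\,dm_\ell=\ell\int\!\!\int_0^LQ(t,t+\ell)\,\varphi(x_t)\,dt\,d\pi .$$

By (13) it is concentrated on $D_\ell$. Splitting each segment at its midpoint, we find for $\varphi\ge0$

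$$\int\varphi\,dm_\ell\le36\,\ell\int_\ell^\infty\frac{dt}{t^2}\int_{\{L\ge2t\}}\big(\varphi(X-tn)+\varphi(Y+tn)\big)\,d\pi .$$

If $L\ge2t$, then $X\in D_t$ and $Y\in D_{-t}$. The inner integral is therefore at most

$$\int_{D_t}\mu^+\varphi(x-t\nabla u)\,dx+\int_{D_{-t}}\mu^-\varphi(x+t\nabla u)\,dx\le2\cdot2^d\|\mu\|_p\|\varphi\|_{p'},$$

by Hölder's inequality and (9), where $1/p+1/p'=1$. Thus $m_\ell$ has a density with the stated norm.

The measure $dm_\ell\,d\ell$ is then absolutely continuous, so the densities can be chosen jointly measurable. Substituting (12) with $s=t+\ell$ into (11) gives (10). The integrals converge absolutely because the differences of $w$ are $O(\ell)$. ∎

**Lemma 4** *For all $z,v\in V_h$,*

$$R_z(u_I)\le Ch^4,\tag{14}$$

$$\int_\Omega\mu(v-u_I)\,dx\le M_z\sqrt{R_z(v)}+Ch\|v-u_I\|+Ch^2,\tag{15}$$

*where $M_z^2=C\Lambda^3\big(1+\|z-u_I\|/h\big)^{d-1}$.*

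*Proof.* Put $\chi=|u-u_I|$. Since $u\in K$, the two violations in (6) with $v=u_I$ are at most $\chi(x)$ and $\chi(x)+\chi(y)$. The integrand of the triple integral is thus at most

$$\mathbf 1_{y\in\Omega}\big(2\chi(x)^2\kappa(x,\nu)^{1-d}+2\chi(y)^2\kappa(y,\nu)^{1-d}\big).$$

In the second term change variables from $x$ to $y$, with $\ell$ and $\nu$ fixed. The triple integral is then seen to be at most $4Z\Lambda\|\chi\|_2^2$, and (14) follows from (2).

We prove (15) in three steps.

*Step 1: a local gradient error.* At points where $u$ is differentiable, put

$$\Theta_v(x)=\max\{|(\nabla v)_e-\nabla u(x)|:\ e\in T_J,\ \operatorname{dist}(x,e)\le h\}.$$

Integration along a segment gives, for $y\in\Omega$ with $|y-x|\le h$,

$$|v(y)-v(x)-\nabla u(x)\cdot(y-x)|\le|y-x|\,\Theta_v(x).\tag{16}$$

For $x$ in a fixed element $e_0$, all elements in the maximum lie in the intersection $U$ of $\overline\Omega$ with a closed ball of radius $3h$ centred in $e_0$. Compare both gradients with the mean of $\nabla u$ over the convex set $U$. Quasi-uniformity and the Poincaré inequality give

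$$\int_{e_0}\Theta_v^2\,dx\le C\int_U\big(|\nabla(v-u)|^2+h^2|D^2u|^2\big)\,dx .$$

The sets $U$ have bounded overlap. By Lemma 1, (2) and (4),

$$\|\Theta_v\|_2\le C(\|v-u_I\|+h).\tag{17}$$

*Step 2: boundary constraints and short segments.* By (2), $\int_\Omega\mu(u-u_I)\,dx\le Ch^2$. It remains to estimate (10) with $w=v-u$.

On $\{m^\pm>0\}$ we have $\pm w\le(|v|-\varrho)_+$. So the first term on the right of (10) is at most $C\sqrt{R_z(v)}$.

For $x\in D_\ell$ write $n=\nabla u(x)$ and $x'=x-\ell n$. By Lemma 2,

$$u(x)-u(x')=\ell,\qquad\nabla u(x')=n,\qquad\varrho(x')\ge\ell .$$

If $\ell\le h$, then (16) gives $w(x)-w(x')\le\ell\,\Theta_v(x)$. These lengths contribute at most $Ch\|\Theta_v\|_2$ to (10).

*Step 3: long segments.* Let $\ell>h$. Consider the cap $\Gamma(x)=\{\nu\in\mathbb S:|\nu-n|<h\}$, whose measure $|\Gamma|\asymp h^{d-1}$ is independent of $x$. For $\nu\in\Gamma(x)$ the point $y=x-\ell\nu$ satisfies $|y-x'|<\ell h$. Hence $y\in\Omega$, and (16) applies at $x'$. Also $n\cdot(y-x')=\ell|n-\nu|^2/2$. Therefore

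$$w(x)-w(x')=\big(v(x)-v(y)-\ell\big)+v(y)-v(x')\le\big(v(x)-v(y)-\ell\big)_++\frac{\ell h^2}2+\ell h\,\Theta_v(x').$$

Average this inequality over the cap and insert it in (10). By (9), the last two terms contribute at most $C(h^2+h\|\Theta_v\|_2)$. The first contributes

$$I=\int_h^1\!\int_{D_\ell}\frac{m_\ell(x)}{|\Gamma|}\int_{\Gamma(x)}\big(v(x)-v(y)-\ell\big)_+\,d\nu\,dx\,\frac{d\ell}\ell .$$

On each element $|n-\zeta|\le2|n-\nabla z|$, because $|n|=1$. For $\nu\in\Gamma(x)$ this implies

$$\max\{\kappa(x,\nu),\kappa(y,\nu)\}\le h+2\Theta_z(x)+2\Theta_z(x').$$

The Cauchy–Schwarz inequality and (6) now give

$$I^2\le CZ\Lambda\,R_z(v)\int_h^1\!\int_{D_\ell}m_\ell(x)^2\Big(1+\frac{\Theta_z(x)+\Theta_z(x')}h\Big)^{d-1}dx\,\frac{d\ell}\ell .$$

The exponent in (A2) satisfies $2/p+(d-1)/2=1$. By Hölder's inequality and (9), the integral over $D_\ell$ is at most $C\|m_\ell\|_p^2(1+\|\Theta_z\|_2/h)^{d-1}$. Since $Z\le C\Lambda$, we obtain

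$$I^2\le C\Lambda^3\big(1+\|\Theta_z\|_2/h\big)^{d-1}R_z(v).$$

Collecting the contributions and applying (17) to $v$ and $z$ proves (15). ∎

## 5. Iterations with random constraints: convergence and complexity

We first prove a general estimate for the inner loop of (8).

Let $H$ be a Euclidean space. Let $(\phi,\eta,\omega)$ be a bounded random element of $H\times\mathbb R\times[0,1]$ with $\|\phi\|^2\le G$. Put $r(v)=((\phi,v)-\eta)_+$ and $R(v)=\mathbb E[\omega r(v)^2]$. Given $\tilde u,v^0\in H$, perform the $N$ inner steps of (8) with independent copies of this element, with $\phi_j$ in place of $B\psi_j$.

**Theorem 1** *Suppose that $v^*\in H$ and $\alpha,\beta,M\ge0$ satisfy*

$$(\tilde u-v^*,v-v^*)\le\alpha\|v-v^*\|+\beta+M\sqrt{R(v)}\quad\forall v\in H.\tag{18}$$

*Then, with $\vartheta=(1-1/N)^N\le1/2$,*

$$\mathbb E\|v^N-v^*\|^2\le\vartheta\|v^0-v^*\|^2+(1-\vartheta)X,\qquad X=\alpha^2+2\beta+\frac{2GM^2}N+\frac{2N}GR(v^*).$$

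*Proof.* Put $\gamma=1/N$ and $v=v^{j-1/2}$. Take the scalar product of the identity

$$v-v^*=(1-\gamma)(v^{j-1}-v^*)+\gamma(\tilde u-v^*)$$

with $2(v-v^*)$. This gives

$$(1+\gamma)\|v-v^*\|^2\le(1-\gamma)\|v^{j-1}-v^*\|^2+2\gamma(\tilde u-v^*,v-v^*).$$

By (18) and Young's inequality,

$$\|v-v^*\|^2\le(1-\gamma)\|v^{j-1}-v^*\|^2+\gamma(\alpha^2+2\beta)+2G\gamma^2M^2+\frac{R(v)}{2G}.\tag{19}$$

If $r_j(v)>0$, then $(\phi_j,v-v^*)\ge r_j(v)-r_j(v^*)$. Using $\omega_j\le1$ and $\|\phi_j\|^2\le G$, we get in all cases

$$\begin{aligned}\|v^j-v^*\|^2&\le\|v-v^*\|^2-\frac{\omega_j}G\big(r_j(v)^2-2r_j(v)r_j(v^*)\big)\\&\le\|v-v^*\|^2-\frac{\omega_jr_j(v)^2}{2G}+\frac{2\omega_jr_j(v^*)^2}G.\end{aligned}$$

The $j$-th constraint is independent of $v$. Take expectations and use (19). The terms with $R(v)$ cancel, leaving

$$\mathbb E\|v^j-v^*\|^2\le(1-\gamma)\,\mathbb E\|v^{j-1}-v^*\|^2+\gamma X .$$

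Iterating this inequality proves the theorem. ∎

**Theorem 2** *Let $\Omega$ be a convex polygon or polyhedron, and let (A1)–(A3) and (7) hold. There are $q<1$ and $h_0>0$, depending only on the same quantities as $C$, such that for all $h\le h_0$, $u^0\in V_h$ and $k\ge0$ the iterates of (8) satisfy*

$$\mathbb E\|u^k-u\|_V^2\le C\big(q^k\|u^0-u\|_V^2+h^2\Lambda^{2d-2}\big).\tag{20}$$

*Proof.* Condition on $z=u^k$ and put $e_k=\|z-u_I\|$. By (A1), (4) and (7),

$$\|z-u_I-\tau B(Pz-Pu_I)\|\le q_0e_k,\qquad q_0^2=1-\frac{2\tau\sigma}{c_2}+\frac{\tau^2L_P^2}{c_1^2}<1 .$$

Since $f=Pu+\mu$,

$$\tilde u-u_I=\big[z-u_I-\tau B(Pz-Pu_I)\big]+\tau B(Pu-Pu_I)+\tau B\big(Pz-f-F_h(z)\big)+\tau B\mu .$$

By (2) and (3), the second and third terms have norm at most $Ch(1+e_k)$. The scalar product of the last term with $v-u_I$ is estimated by (15). Hence (18) holds in $H=V_h$ with

$$v^*=u_I,\qquad\alpha=(q_0+Ch)e_k+Ch,\qquad\beta=Ch^2,\qquad M=\tau M_z .$$

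By (5), Theorem 1 applies. From (14) and $N/G\asymp h^{-2}\Lambda^{2d-2}$ we obtain

$$X\le\big((q_0+Ch)e_k+Ch\big)^2+Ch^2\Lambda^{2d-2}+Ch^2\Lambda^{5-2d}(1+e_k/h)^{d-1}.$$

The last term equals $C\Lambda h(h+e_k)$ for $d=2$, and $C\Lambda^{-1}(h+e_k)^2$ for $d=3$. In both cases Young's inequality gives, for sufficiently small $h$,

$$X\le\frac{1+q_0^2}2\,e_k^2+Ch^2\Lambda^{2d-2}.$$

Since $\vartheta\le1/2$, it follows that

$$\mathbb E\,e_{k+1}^2\le q\,\mathbb E\,e_k^2+Ch^2\Lambda^{2d-2},\qquad q=\frac{3+q_0^2}4 .$$

Iterating and using (2) and (4) yields (20). ∎

**Theorem 3** *Under the assumptions of Theorem 2, for every $\varepsilon\in(0,1/2)$ method (8), with suitable $J$ and $k$, computes a piecewise linear function $u^k$ with $\mathbb E\|u^k-u\|_V^2\le\varepsilon^2$ in at most*

$$C\varepsilon^{-d}\ln^{d^2+3}(1/\varepsilon)$$

*operations, counted as in Section 3.*

*Proof.* Take $u^0=0$. By (20) it suffices to choose $h\asymp\varepsilon\ln^{1-d}(1/\varepsilon)$ and $k\asymp\ln(1/\varepsilon)$ with suitable constants. Each iteration costs $O(h^{-d}\Lambda^{d+2})$. The total power of the logarithm is $d(d-1)+(d+2)+1=d^2+3$. ∎

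**Remark 1** *The form of $P$ and assumption (A3) enter only through Lemma 1 and estimate (3). Thus (20) holds for any Lipschitz continuous, uniformly monotone operator $P:V\to V^*$ whose residual is computed with accuracy (3), provided that $u\in H^2(\Omega)$ and $f-Pu\in L_p(\Omega)$.*

**Remark 2** *The iterates need not belong to $K$. Their violation of the constraint is bounded by the error, since $\|(|\nabla u^k|-1)_+\|_2\le\|u^k-u\|_V$. On a fixed mesh they reach the accuracy in (20), and we do not claim that they converge as $k\to\infty$. Non-convex domains and loads that are only in $L_2$ are not covered.*

## 6. A lower bound for the complexity

The power $\varepsilon^{-d}$ is already necessary for the Poisson equation. Bounds of this kind are standard [Werschulz, 1991]. We include a proof for randomized algorithms, which are assumed to be measurable.

**Theorem 4** *Let $P=-\Delta$. Suppose that a randomized algorithm uses at most $n$ adaptively chosen linear functionals of $f$, and returns $\hat u$ with $\mathbb E\|\hat u-u\|_V^2\le\varepsilon^2$ whenever $\|f\|_\infty\le1$. Then $n\ge c\,\varepsilon^{-d}$ for all sufficiently small $\varepsilon$, where $c>0$ depends only on $\Omega$.*

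*Proof.* Fix a nonzero smooth function $\chi$ supported in the unit ball, with $|\nabla\chi|\le1$ and $|\Delta\chi|\le1$. For small $\delta$ choose $2m\asymp\delta^{-d}$ disjoint balls in $\Omega$ with radius $\delta$ and centres $x_i$. Put

$$u_s(x)=\delta^2\sum_{i=1}^{2m}s_i\,\chi\big((x-x_i)/\delta\big),\qquad f_s=-\Delta u_s .$$

For $s\in[-1,1]^{2m}$ we have $\|f_s\|_\infty\le1$ and $u_s\in K$, so $u_s$ solves (1) with load $f_s$. Also $\|u_s-u_{s'}\|_V^2\asymp\delta^2|s-s'|^2/m$.

Suppose $n\le m$, and fix the random input of the algorithm. After orthogonalizing its queries and adding further ones, we may assume that it asks for exactly $m$ coordinates of $s$ in adaptively chosen orthonormal directions. After projecting its output, we may assume that it returns $u_{\hat s}$ with $\hat s\in\mathbb R^{2m}$.

The vector of answers lies in the $m$-dimensional ball of radius $\sqrt{2m}$, and it determines $\hat s$. Apply Fubini's theorem successively in the query directions. The set of $s$ in the cube with $|s-\hat s|\le t\sqrt m$ has volume at most the product of the volumes of $m$-dimensional balls with radii $\sqrt{2m}$ and $t\sqrt m$. This product is at most $(C_0t)^m$, with $C_0$ absolute.

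For a small absolute $t$ this is less than half the volume of the cube. Hence the squared error, averaged over $s$ and the random input, is at least $c'\delta^2$. Taking $\delta$ to be a large multiple of $\varepsilon$ gives a contradiction. Thus $n>m\ge c\,\varepsilon^{-d}$. ∎
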